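# Percentile Limit Laws in Finite Stochastic Games

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Definitions

In a finite Markov Decision Process (MDP), the best probability with which the limiting average reward reaches a target level $k$ is a step function of $k$. This was shown by Filar, Krass and Ross [11], who also showed that the highest target achievable at a given percentile is always one of the break-points.

The break-points are thus the targets of greatest interest. They are also the targets at which the limiting average says least about a long finite horizon. If the rewards are fair coin tosses $\pm1$, the limiting average is at least 0 with probability one, while the average of $N$ rewards is at least 0 with probability near $1/2$. To recover such information one needs a limit law for what happens inside each jump.

We prove such limit laws for all finite two-person zero-sum stochastic games, with simultaneous moves and no recurrence assumption. For every $k$, every $\beta\in(0,1)$ and every $y\ne0$, the optimal probability of earning at least $kN-yN^\beta$ in $N$ stages converges. Each jump opens up along a discrete sequence of rational exponents $\beta$, and no probability is lost between consecutive exponents (Theorem 1 and Corollary 1). For MDP's this gives a central limit theorem at every break-point of [11] (Corollary 2). In games the scale $\sqrt N$ is not universal: every rational exponent in $(0,1)$ occurs (Theorem 2).

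The closest earlier result for games concerns the *expected* total reward. Bewley and Kohlberg [3], [4] used real algebra to expand its value in fractional powers of $N$, up to a logarithmic error. Their recursion acts on a finite-dimensional space, whereas the percentile recursion acts on functions of the accumulated reward. Almost-sure and positive-probability versions of the infinite horizon problem were studied by Chatterjee and Ibsen-Jensen [6]. Central limit theorems for controlled chains under ergodicity conditions appear in [1], [12] and [15]. Limit theorems in which a controller chooses among variances, with no state constraining the choice, are due to Peng [13] and to Chen, Epstein and Zhang [7]. To our knowledge the limit laws below are new even for multichain MDP's.

Besides the algebraic idea of [3], we borrow three devices from the theory of viscosity solutions: upper and lower relaxed limits (see [2]), perturbed test functions [9], and the regularization argument of Jensen (see [8]). We never identify a limiting differential equation. Its place is taken by a finite auxiliary system.

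A finite *stochastic game* [14] has a state space $S$ and action sets $A(s)$ and $B(s)$. In state $s$ the controller chooses $a\in A(s)$ while the opponent chooses $b\in B(s)$. The controller earns $r(s,a,b)$, and the process moves to $t$ with probability $p_{sabt}$. Policies may be randomized and may depend on all past states and actions. An MDP is a game in which each $B(s)$ is a singleton.

Let $R_N$ be the total reward of the first $N$ stages. The *optimal percentile* of a total target $z$, from the initial state $s$, is

$$\alpha_N(s,z):=\max_{\pi}\min_{\pi'}P_{s,\pi,\pi'}(R_N\ge z).\tag{1.1}$$

We write $\operatorname{val}$ for the value of a matrix game indexed by $(a,b)$.

## 2. Problems Relating to Finite Horizon Percentiles

Fix a target level $k\in\mathbb R$.

**Problem 1.** Given $\beta\in(0,1]$, does $\alpha_N(s,kN-yN^\beta)$ converge as $N\to\infty$?

**Problem 2.** For a percentile $\alpha$ lying inside a jump at $k$, find the term following $kN$ in the expansion of

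$$z_\alpha(N):=\sup\{z\mid \alpha_N(s,z)\ge\alpha\}.\tag{2.1}$$

**Problem 3.** Which exponents $\beta$ can occur in that term?

**Remark 1** The point $y=0$ must be allowed as an exception in Problem 1. If the rewards alternate deterministically as $-1,+1,-1,\ldots$, then $\alpha_N(s,0)$ alternates between 0 and 1. Corollary 3 shows that arbitrarily small noise in the rewards removes this exception.

## 3. Preliminaries

Put $u_n(s,x):=\alpha_n(s,kn-x)$, and from now on let $r$ denote the reward minus $k$. The function $u_n$ takes values in $[0,1]$ and is nondecreasing in $x$. By backward induction,

$$u_n(s,x)=\operatorname{val}\Big[\sum_t p_{sabt}\,u_{n-1}\big(t,x+r(s,a,b)\big)\Big].\tag{3.1}$$

The function $1-u_n(s,-x)$ has the same three properties in the game with the players exchanged and the rewards negated. We refer to this as *symmetry*.

A *rescaling* with units $L>0$ and $T\in\mathbb N$ is a function

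$$V(s,\tau,y)=C\,u_{T(1-\tau)}(s,x_0+yL)+C',\qquad \tau\in\{0,1/T,\ldots,1\},$$

where $C>0$ and $C',x_0\in\mathbb R$. For $\tau<1$ it satisfies

$$V(s,\tau,y)=\operatorname{val}\Big[\sum_t p_{sabt}\,V\big(t,\tau+1/T,\ y+r(s,a,b)/L\big)\Big].\tag{3.2}$$

Let $e_\gamma(\xi):=(e^{\gamma\xi}-1)/\gamma$, with $e_0(\xi):=\xi$. For an integer $\ell\ge2$ let $E_\gamma(\xi):=\sum_{i=1}^{\ell}\gamma^{i-1}\xi^i/i!$ be its Taylor polynomial.

The data of the auxiliary system are a nonempty set $I\subseteq S$, real numbers $\gamma$ and $c$, exit payoffs $D=(D_t)_{t\notin I}$, a bound $\eta>0$, and units $L,T$. For $g\in\mathbb R^I$ and $s\in I$ put

$$\Phi_s(g):=\operatorname{val}\Big[\sum_{t\in I}p_{sabt}\Big(g_t+(1+\gamma g_t)\,E_\gamma\big(\tfrac{r(s,a,b)}{L}+\tfrac cT\big)\Big)+\sum_{t\notin I}p_{sabt}D_t\Big].$$

By Brouwer's theorem there is a solution of

$$g_s=\max\{-\eta,\ \min\{\eta,\Phi_s(g)\}\},\qquad s\in I.\tag{3.3}$$

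Call $s_0\in I$ *high* if some solution has $g_{s_0}\ge0$, and *low* if some solution has $g_{s_0}\le0$. Every state of $I$ is high or low. Both of our main arguments will end by contradicting this fact.

**Lemma 1** *Fix $\ell$, $I$, $s_0\in I$, $\gamma$, $c$, $\mu>0$ and $\rho\in(0,1/4]$, and let $Q:=\{(\tau,y):0<\tau\le\rho,\ |y|\le\rho\}$. There is $\eta_0>0$, depending only on $\gamma,c,\mu,\rho$, such that the following holds for each $\eta\in(0,\eta_0]$.*

*Let $V_j$ be rescalings with units $L_j,T_j\to\infty$, where $T_j\le L_j^{\ell}$, and let $D^j$ be any exit payoffs. Suppose that $V_j(s_0,0,0)\le o(1)$ and that, for large $j$ and uniformly on $Q$,*

$$V_j(s,\tau,y)\ge e_\gamma(y+c\tau)+\mu(\tau+y^2)+o(1),\qquad s\in I,\tag{3.4}$$

$$V_j(t,\tau,y)\ge e_\gamma(\xi)+e^{\gamma\xi}D^j_t+\mu,\qquad t\notin I,\ \ |\xi|\le(1+|c|)\rho.\tag{3.5}$$

*Then, for large $j$, the state $s_0$ is not high for the data $D^j,L_j,T_j$. If the three inequalities for $V_j$ are reversed, with $-\mu$ in place of $\mu$, then $s_0$ is not low for large $j$.*

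*Proof*: By symmetry it suffices to prove the first assertion. Put $\Lambda:=e^{|\gamma|(1+|c|)\rho}$, $\eta_0:=\mu\rho^2/(8\Lambda)$ and $\delta:=\eta/(2\Lambda)$. Let $j$ be large, and suppose that $g$ solves (3.3) with $g_{s_0}\ge0$. Define

$$W(s,\tau,y):=e_\gamma(\xi)+e^{\gamma\xi}g_s,\qquad \xi=y+c\tau .$$

With $w=r(s,a,b)/L_j+c/T_j$ we have, for $t\in I$,

$$W(t,\tau+1/T_j,\,y+r/L_j)=e_\gamma(\xi)+e^{\gamma\xi}\big(g_t+(1+\gamma g_t)e_\gamma(w)\big).\tag{3.6}$$

Replacing $e_\gamma(w)$ by $E_\gamma(w)$ changes the right side by $O(|w|^{\ell+1})$. Since $T_j\le L_j^\ell$, this change is at most $\varepsilon_j/T_j$ for a sequence $\varepsilon_j\to0$.

We claim that

$$V_j\ge W+\delta-(1-\tau)\varepsilon_j\tag{3.7}$$

on $I\times Q$ and at $(s_0,0,0)$. We argue by downward induction on $\tau$.

If $\tau>\rho/2$ or $|y|>\rho/2$, then (3.7) follows from (3.4), because $\mu\rho^2/4>\Lambda\eta+\delta$. If $g_s=-\eta$, it again follows from (3.4), because $W\le e_\gamma(\xi)-2\delta$.

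In all other cases, including the point $(s_0,0,0)$, we have $g_s\le\Phi_s(g)$, and the arguments on the right of (3.2) lie in $Q$. Apply the induction hypothesis and (3.6) to the terms with $t\in I$, and (3.5) with $\mu\ge\delta$ to the others. This gives

$$V_j(s,\tau,y)\ge e_\gamma(\xi)+e^{\gamma\xi}\Phi_s(g)+\delta-(1-\tau)\varepsilon_j,$$

which proves (3.7). Hence $V_j(s_0,0,0)\ge\delta-\varepsilon_j$, a contradiction for large $j$. □

We shall use the Tarski–Seidenberg theorem [5]: a set defined by a first-order formula over the ordered field of real numbers is a finite Boolean combination of polynomial sign conditions.

The statements "$s_0$ is high" and "$s_0$ is low" are such formulas in the variables $r,p,\gamma,c,\eta,D,1/L,1/T$. They are therefore decided by the signs of finitely many polynomials. Let $d=d(\ell)\ge\ell$ bound the degrees of these polynomials, for all $I$ and $s_0$ and for both orders of the players. It depends only on $\ell$ and the numbers of states and actions. Put

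$$\mathcal E_\ell:=\{j/i:\ 1\le i,j\le d\}.$$

The *status* of $s_0$ means the pair of truth values of the two statements.

**Lemma 2** *Fix $\ell,I,s_0,\gamma,c,\eta$ and a vector $\Delta$.*

*(a) For $D=\Delta$ and $(L,T)=(N^\beta,N)$, the status of $s_0$ is the same for all large $N$.*

*(b) Let $0<\beta<\beta'\le1$, with no point of $\mathcal E_\ell$ strictly between them, and put*

$$H:=\min\{L/T^{\beta},\ T^{\beta'}/L\}.$$

*There is $P_0\in(0,1]$ such that, for $D=\Delta/P$, the status of $s_0$ is the same for all $(L,T,P)$ with $0<P\le P_0$ and $HP^d\ge1/P_0$.*

*Proof*: A finite linear combination of real powers of $N$ eventually has constant sign, which gives (a).

For (b), write each of the polynomials as $\sum q_{ij}(1/P)L^{-i}T^{-j}$. Up to inversion, the ratio of two distinct monomials $L^{-i}T^{-j}$ is either a positive integer power of $T$, or of the form $(L/T^{e})^{i}$ with $i\ge1$ and $e\notin(\beta,\beta')$. Since $T\ge H\ge1$, the monomials are ordered in a way that does not depend on $(L,T)$, and each exceeds the next by a factor of at least $H$.

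Take the largest monomial whose coefficient is a nonzero polynomial. For small $P$ this coefficient has constant sign and is bounded away from zero. Relative to that monomial, the other terms total $O(P^{-d}/H)=O(P_0)$. For small $P_0$ they cannot change the sign. □

## 4. Basic Results

For $\beta\in(0,1]$ define

$$\overline f_\beta(s,y):=\limsup_{N\to\infty,\ y'\to y}u_N(s,y'N^\beta),\qquad \underline f_\beta(s,y):=\liminf_{N\to\infty,\ y'\to y}u_N(s,y'N^\beta).$$

Both are nondecreasing in $y$. The first is upper semicontinuous and the second is lower semicontinuous. We first show that they agree if they agree at infinity. We then show that agreement at one scale forces agreement at infinity at the next.

**Proposition 1** *If $\overline f_\beta(s,\pm\infty)=\underline f_\beta(s,\pm\infty)$ for all $s$, then $\overline f_\beta(s,y)\le\underline f_\beta(s,z)$ for all $s$ and all $y<z$. Consequently $u_N(s,yN^\beta)\to\overline f_\beta(s,y)$ at each continuity point of $\overline f_\beta(s,\cdot)$.*

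*Proof*: Fix $\ell\ge\max\{2,1/\beta\}$ and drop the subscript $\beta$. Suppose that $\overline f(s^*,y^*)-\underline f(s^*,z^*)=4m>0$ with $y^*<z^*$. By hypothesis there is $M>\max\{|y^*|,|z^*|\}$ such that

$$\overline f(s,y)-\underline f(s,z)\le m\quad\text{whenever } y=-M\text{ or }z=M.\tag{4.1}$$

*Step 1: a maximization over percentiles.* Choose $\varepsilon>0$ with $2\sqrt{M\varepsilon}\le m/4$, and introduce the regularized quantile functions

$$Y_s(q):=\min_{|y|\le M}\Big\{y+\frac{(q-\overline f(s,y))_+^2}{2\varepsilon}\Big\},\qquad Z_s(q'):=\max_{|z|\le M}\Big\{z-\frac{(\underline f(s,z)-q')_+^2}{2\varepsilon}\Big\}.$$

They are nondecreasing, and the extrema are attained by semicontinuity. Let $K(x):=-3e^{-\lambda x}$, with $\lambda>0$ so large that $K(z^*-y^*)\ge-m/2$. Put $\kappa:=m/8$. For $\zeta\in[-\kappa,\kappa]^2$ consider, on the square $[-1,2]^2$, the function

$$G_\zeta(q,q'):=\max_s K\big(Z_s(q')-Y_s(q)\big)+q-q'+\kappa q^2+\zeta_1q+\zeta_2q'.$$

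Its value at $(\overline f(s^*,y^*),\underline f(s^*,z^*))$ is at least $3m$.

Let $(q,q')$ be a maximizer and $s_0$ a maximizing state. Let $y$ and $z$ attain $Y_{s_0}(q)$ and $Z_{s_0}(q')$, and put $\overline q:=\overline f(s_0,y)$ and $\underline q:=\underline f(s_0,z)$.

The last three terms of $G_\zeta$ total at most $m$. Hence $q-q'\ge2m$, and the term in $K$ exceeds $-3$, so that $Z_{s_0}(q')>Y_{s_0}(q)$. It follows that $y<z$, $q-\overline q\le m/4$ and $\underline q-q'\le m/4$. Thus $\overline q-\underline q>m$, and with (4.1) we obtain

$$-M<y<z<M,\qquad q,q'\in[-m/4,\,1+m/4].\tag{4.2}$$

*Step 2: a generic maximizer.* The function $G_\zeta$ is a maximum of functions whose gradients have a common Lipschitz constant on the square. Therefore, if $\omega$ maximizes $G_\zeta$, then $G_\zeta(\omega+h)\ge G_\zeta(\omega)-C|h|^2$ on the square. If also $\omega'$ maximizes $G_{\zeta'}$, then

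$$G_{\zeta'}(\omega+h)\le G_{\zeta'}(\omega')\le G_{\zeta'}(\omega)+C|\omega-\omega'|^2 .$$

Subtracting gives $(\zeta'-\zeta)\cdot h\le C|h|^2+C|\omega-\omega'|^2$ for $|h|\le1/2$, whence $|\zeta-\zeta'|\le C'|\omega-\omega'|$. So $[-\kappa,\kappa]^2$ is a Lipschitz image of the set of all maximizers, and that set is not Lebesgue null.

Each $Y_s$ and each $-Z_s$ is a concave function plus a quadratic, and so has a second order Taylor expansion almost everywhere. The sets $\{Y_s=Y_t\}$ and $\{Z_s=Z_t\}$ have only countably many isolated points. At their other points, the two expansions agree whenever both exist. We may therefore fix $\zeta$ and a maximizer $(q,q')$ such that:

- all $Y_s$ have second order expansions at $q$, and those with equal values there have equal expansions;
- the same holds for the $Z_s$ at $q'$.

Take $s_0,y,z,\overline q,\underline q$ as in Step 1. Write $Y',Y'',Z',Z''$ for the derivatives in the expansions belonging to $s_0$, and $K'>0$ for the derivative of $K$ at $Z_{s_0}(q')-Y_{s_0}(q)$. The first order conditions are

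$$K'Y'=1+2\kappa q+\zeta_1>0,\qquad K'Z'=1-\zeta_2>0.\tag{4.3}$$

Since $Y'=(q-\overline q)_+/\varepsilon$ and $Z'=(\underline q-q')_+/\varepsilon$, both $q-\overline q$ and $\underline q-q'$ lie in $(0,m/4]$.

Put $\overline\gamma:=-Y''/Y'^2$ and $\underline\gamma:=-Z''/Z'^2$. The second order condition in the direction $(1/Y',1/Z')$ reads $K'(\overline\gamma-\underline\gamma)/2+\kappa/Y'^2\le0$. Hence

$$\overline\gamma<\underline\gamma.\tag{4.4}$$

*Step 3: the other states.* For $t\in S$ let $\overline\delta_t:=\overline f(t,y)-\overline q$ and $\underline\delta_t:=\underline f(t,z)-\underline q$. Let

$$I:=\{t:\overline\delta_t=\underline\delta_t=0\},$$

so that $s_0\in I$. The point $(q+\overline\delta_t,q'+\underline\delta_t)$ lies in the square, and by definition

$$Y_t(q+\overline\delta_t)\le Y_{s_0}(q),\qquad Z_t(q'+\underline\delta_t)\ge Z_{s_0}(q').\tag{4.5}$$

Maximality and (4.3) give $K'(Y'\overline\delta_t-Z'\underline\delta_t)+\kappa\overline\delta_t^{\,2}\le0$. Consequently

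$$Y'\overline\delta_t<Z'\underline\delta_t,\qquad t\notin I.\tag{4.6}$$

For $t\in I$, maximality forces equality in (4.5), so $Y_t$ and $Z_t$ have the same expansions as $Y_{s_0}$ and $Z_{s_0}$. For small $h$ the definition of $Y_t$ also gives

$$Y_t\big(q+\overline f(t,y+h)-\overline q\big)\le Y_t(q)+h .$$

Since $Y_t$ is nondecreasing and $Y'>0$, we can invert its expansion. Treating $Z_t$ in the same way, we find for $t\in I$

$$\begin{aligned}Y'\big(\overline f(t,y+h)-\overline q\big)&\le h+\overline\gamma h^2/2+o(h^2),\\ Z'\big(\underline f(t,z+h)-\underline q\big)&\ge h+\underline\gamma h^2/2+o(h^2).\end{aligned}\tag{4.7}$$

*Step 4: the contradiction.* By (4.2), (4.4) and (4.6) we can choose

$$\beta y<c<\beta z,\qquad \overline\gamma<\gamma<\underline\gamma,\qquad Y'\overline\delta_t<D_t<Z'\underline\delta_t\quad(t\notin I).$$

Take $N_j\to\infty$ and $z_j\to z$ with $u_{N_j}(s_0,z_jN_j^\beta)\to\underline q$, and put

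$$V_j(s,\tau,h):=Z'\big(u_{N_j(1-\tau)}(s,(z_j+h)N_j^\beta)-\underline q\big).$$

Then $V_j(s_0,0,0)\to0$. Along any sequence of arguments tending to $(\tau,h)$, the lower limit of $V_j(s,\cdot,\cdot)$ is at least

$$Z'\big(\underline f(s,(z+h)(1-\tau)^{-\beta})-\underline q\big).$$

For $s\in I$, by (4.7), this is at least $h+\beta z\tau+\underline\gamma h^2/2+o(\tau+h^2)$, whereas

$$e_\gamma(h+c\tau)=h+c\tau+\gamma h^2/2+o(\tau+h^2).$$

For $s\notin I$, its lower limit at $(0,0)$ is at least $Z'\underline\delta_s>D_s$. By compactness, (3.4) and (3.5) hold for suitably small $\mu$ and $\rho$. Thus, for each small $\eta$, the state $s_0$ is not high at $(L,T)=(N_j^\beta,N_j)$ for large $j$.

The same argument with $\overline f$, $y$ and $Y'$ shows that, for each small $\eta$, the state $s_0$ is not low along another sequence of horizons. By Lemma 2(a), it is neither high nor low for all large $N$. This is impossible. □

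**Proposition 2** *Let $1/\ell\le\beta<\beta'\le1$, with no point of $\mathcal E_\ell$ strictly between $\beta$ and $\beta'$. Suppose that, for every $s$, $u_N(s,yN^{\beta'})$ converges to a nondecreasing function $F(s,y)$ at its continuity points. Then*

$$\overline f_\beta(s,\pm\infty)=\underline f_\beta(s,\pm\infty)=F(s,0\pm).$$

*Proof*: Put $w(s):=F(s,0+)$. By symmetry we need only treat $+\infty$. Monotonicity gives $\overline f_\beta(s,+\infty)\le w(s)$, so it remains to prove that $\underline f_\beta(s,+\infty)\ge w(s)$.

Let $J:=\{s:F(s,0-)<w(s)\}$. We have

$$u_n(s,x)\ge w(s)-o(1)\quad\text{uniformly in }x\ge0,\text{ for }s\notin J.\tag{4.8}$$

So we may assume that $J$ is nonempty. Let $\iota:=\min_{s\in J}\,(w(s)-F(s,0-))$. Fix $m\in(0,1)$, and put

$$\varphi(s):=w(s)+m\,w(s)^2-4m\le w(s)-3m .$$

*Step 1: the auxiliary data.* For $s_0\in J$ let $I:=\{t\in J:w(t)=w(s_0)\}$ and $\sigma:=1+2mw(s_0)$. For $t\notin I$ put

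$$\Delta_t^-:=\sigma\,(w(t)-w(s_0)),\qquad \Delta_t^+:=\begin{cases}\varphi(t)-\varphi(s_0)&\text{if }w(t)\ne w(s_0),\\ m&\text{otherwise.}\end{cases}$$

Then $\Delta_t^-<\Delta_t^+$. Let $\Delta_t$ be their midpoint, and take $\gamma:=-4$ and $c:=\beta/2$.

The function $\chi(\tau,y):=1-(1-\tau)^\beta/(1+y)$ equals $y+\beta\tau-y^2+o(\tau+y^2)$. We can therefore choose $\mu$ and $\rho$ so small that, on $Q$,

$$\chi\ge e_\gamma(y+c\tau)+\mu(\tau+y^2),\qquad \chi\ge-2\rho,\tag{4.9}$$

$$e_\gamma(y+c\tau)-\mu(\tau+y^2)\ge\begin{cases}0&\text{if }y\ge0,\\-\iota&\text{if }y<0,\end{cases}\tag{4.10}$$

and so that, for all $P\in(0,1]$, $t\notin I$ and $|\xi|\le(1+c)\rho$,

$$\Delta_t^-/P+2\rho+\mu\ \le\ e_\gamma(\xi)+e^{\gamma\xi}\Delta_t/P\ \le\ \Delta_t^+/P-2\rho-\mu.\tag{4.11}$$

Now fix $\eta$ as in Lemma 1 and then $P_0$ as in Lemma 2(b), making these choices valid for all $s_0\in J$. Call $(L,T,P)$ *admissible* if $0<P\le P_0$ and $HP^d\ge1/P_0$.

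*Step 2: no $s_0\in J$ is low at an admissible triple.* Let $\omega_N\downarrow0$ so slowly that $\omega_NN^{\beta'-\beta}\to\infty$ and, for all $s$,

$$u_N(s,\omega_NN^{\beta'})\to w(s),\qquad \max_{N/2\le n\le N}u_n(s,-\omega_NN^{\beta'})\le F(s,0-)+o(1).$$

Such a sequence exists by a diagonal argument. Take $T=N$, $L=\sqrt{\omega_N}\,N^{\beta'}$ and $P=P_0$. These triples are eventually admissible. Put

$$V_N(s,\tau,y):=\sigma\big(u_{N(1-\tau)}(s,\omega_NN^{\beta'}+yL)-w(s_0)\big)/P .$$

Then $V_N(s_0,0,0)\to0$. For $s\in I$ we have $V_N\le o(1)$ on $Q$, and $V_N\le-\iota+o(1)$ where $y\le-2\sqrt{\omega_N}$. For $t\notin I$ we have $V_N\le\Delta_t^-/P+o(1)$ on $Q$.

By (4.10), (4.11) and Lemma 1, the state $s_0$ is not low for large $N$. By Lemma 2(b) it is not low, and so is high, at every admissible triple.

*Step 3: one bound across all intermediate scales.* Let $\theta:=\min\{P_0/2,\,1/(2d)\}$. We claim that there are $K\ge1$ and $\varepsilon\in(0,1]$ such that

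$$u_n(s,x)\ge\varphi(s)-\Big(\frac{Kn^\beta}{x}\Big)^{\theta}+m\Big(\frac{x}{\varepsilon n^{\beta'}}\Big)^{\theta}\tag{4.12}$$

for all $s$, all $n\ge1$ and all $0<x\le\varepsilon n^{\beta'}$.

Suppose not. Take $\varepsilon_j=1/j$, and take $K_j\ge j$ so large that

$$u_n(s,\varepsilon_jn^{\beta'}/2)\ge w(s)-m\quad\text{for all }s,\text{ whenever }n^{\beta'-\beta}\ge K_j .$$

Let $n_j$ be the least $n$ at which (4.12) fails for $(K_j,\varepsilon_j)$, say at the point $(s_0,x_j)$. Passing to a subsequence, we may assume that $s_0$ is fixed. Write the right side of (4.12) at this point as $\varphi(s_0)-A_j+B_j$.

Since $u\ge0$ and $B_j\le m$, we have $A_j<1$. Thus $x_j>K_jn_j^\beta$, and so $n_j^{\beta'-\beta}\ge K_j$. Also $u_{n_j}(s_0,x_j)<w(s_0)-2m$. Hence $x_j<\varepsilon_jn_j^{\beta'}/2$, and $s_0\in J$ by (4.8).

Put $L_j:=x_j$, $T_j:=n_j$ and $P_j:=\theta(A_j+B_j)$. Then $H_j\to\infty$ and

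$$\theta m\,H_j^{-\theta}\le P_j\le2\theta\le P_0 .$$

As $\theta d\le1/2$, these triples are eventually admissible. Define

$$V_j(s,\tau,y):=\big(u_{n_j(1-\tau)}(s,x_j(1+y))-\varphi(s_0)+A_j-B_j\big)/P_j ,$$

so that $V_j(s_0,0,0)<0$.

For $(\tau,y)\in Q$, the point $(n_j(1-\tau),x_j(1+y))$ lies in the range of (4.12), because $\rho\le1/4$. The inequality holds there by the minimality of $n_j$. With $v:=1-\chi(\tau,y)>0$ it yields

$$\begin{aligned}P_jV_j(s,\tau,y)&\ge\varphi(s)-\varphi(s_0)+A_j(1-v^\theta)+B_j(v^{-\theta}-1)\\&\ge\varphi(s)-\varphi(s_0)+P_j\,\chi(\tau,y),\end{aligned}$$

where we used $v^{-\theta}-1\ge1-v^\theta\ge\theta(1-v)$.

By (4.9) this gives (3.4). By (4.9) and (4.11) it gives (3.5), with $D^j=\Delta/P_j$, whenever $w(t)\ne w(s_0)$. The remaining states $t\notin I$ lie outside $J$. For them (4.8) gives $P_jV_j\ge2m-o(1)\ge\Delta_t^+$, and (3.5) holds again.

By Lemma 1, $s_0$ is not high for large $j$, contrary to Step 2. This proves (4.12).

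From (4.12) we get $\underline f_\beta(s,y)\ge w(s)-4m-(K/y)^\theta$ for $y>0$. Let $y\to\infty$ and then $m\to0$. □

We can now solve Problem 1. In the statements that follow, $\alpha_N$ refers to the original rewards.

**Theorem 1** *There are rational numbers $1=\beta_0>\beta_1>\cdots$, tending to 0, including $1/2$, and depending only on the numbers of states and actions, with the following property. For every finite stochastic game of that size, every target level $k$ and every state $s$, there are nondecreasing functions $F_i(s,\cdot):\mathbb R\to[0,1]$ such that:*

*(a) $\alpha_N(s,kN-yN^{\beta_i})\to F_i(s,y)$ at every continuity point $y$;*

*(b) $F_0(s,-\infty)=0$, $F_0(s,+\infty)=1$, and $F_{i+1}(s,\pm\infty)=F_i(s,0\pm)$;*

*(c) for $i\ge1$, the function $F_i(s,\cdot)$ is continuous at every $y\ne0$.*

*Proof*: Let the $\beta_i$ enumerate $\bigcup_{\ell\ge2}\big(\mathcal E_\ell\cap[1/\ell,1/(\ell-1)]\big)$. Since the rewards are bounded, $\overline f_1$ and $\underline f_1$ are both 0 near $-\infty$ and both 1 near $+\infty$. Applying Propositions 1 and 2 alternately gives (a) and (b).

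For (c), write $\beta=\beta_i<1$ and $F=F_i$. By symmetry it suffices to consider a point $y_0>0$. Put $F^\pm(s):=F(s,y_0\pm)$. Given $\varepsilon>0$, choose $\omega>0$ such that, for all $s$,

$$F(s,y_0+3\omega)<F^+(s)+\varepsilon,\qquad F(s,y_0-3\omega)>F^-(s)-\varepsilon .$$

For $h>0$ let $\delta:=y_0((1+h)^\beta-1)$, and define a second solution of (3.1) by

$$\tilde u_n(s,x):=u_{n+\lfloor hN\rfloor}(s,x+\delta N^\beta).$$

In the coordinates $\tau=n/N$ and $y=x/N^\beta$, associate with $u$ the curve $y=y_0\tau^\beta$, and with $\tilde u$ the curve $y=y_0(\tau+h)^\beta-\delta$. Because $\beta<1$, the first curve lies to the left of the second for $\tau<1$, and to its right for $\tau>1$.

Consider the rectangle $|\tau-1|\le h$, $|y-y_0|\le\omega$. Take $h$ so small that, on this rectangle, both curves lie in $|y-y_0|<\omega/2$, and both $y/\tau^\beta$ and $(y+\delta)/(\tau+h)^\beta$ lie within $2\omega$ of $y_0$.

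By (a), for large $N$ both solutions lie between $F^--\varepsilon$ and $F^++\varepsilon$ on the rectangle. Moreover, each is at least $F^+-\varepsilon$ at any fixed distance to the right of its curve, and at most $F^-+\varepsilon$ at any fixed distance to its left.

It follows that $\tilde u\le u+2\varepsilon$ at the earliest time in the rectangle, and on the strips $3\omega/4\le|y-y_0|\le\omega$. By (3.1) and induction on $n$, this inequality holds on the whole rectangle. At the latest time, midway between the curves, it gives $F^+-\varepsilon\le F^-+3\varepsilon$. Hence $F^+=F^-$. □

Part (b) excludes intermediate scales such as $\sqrt{N\log N}$, and it answers Problem 2.

**Corollary 1** *Fix $k$ and $s$.*

*(a) If $x_N/N^{\beta_{i+1}}\to+\infty$ and $x_N/N^{\beta_i}\to0$, then $\alpha_N(s,kN\mp x_N)\to F_i(s,0\pm)$. In particular, $\alpha_N(s,kN-yN^\beta)$ converges for every real $\beta\in(0,1)$ and every $y\neq0$.*

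*(b) For all but countably many $\alpha\in(F_0(s,0-),F_0(s,0+))$, either $z_\alpha(N)-kN=o(N^\varepsilon)$ for every $\varepsilon>0$, or there are $i\ge1$ and $y\ne0$ with $F_i(s,y)=\alpha$ and*

$$z_\alpha(N)=kN-yN^{\beta_i}+o(N^{\beta_i}).$$

*Proof*: Part (a) follows from Theorem 1 and monotonicity.

For (b), discard the numbers $F_i(s,0\pm)$ and the values that some $F_i(s,\cdot)$ takes on a whole interval. If $\alpha$ lies inside the jump at 0 of every $F_i$, the first alternative holds. Otherwise take the least $i$ for which it does not. By Theorem 1(b) and (c), $F_i(s,y)=\alpha$ for exactly one $y\ne0$, and Theorem 1(a) gives the expansion. □

We next specialize to the model of [11]. Fix the initial state, let $\alpha_k$ be the maximal probability that the limiting average reward is at least $k$, and let $\alpha_{k+}:=\lim_{k'\downarrow k}\alpha_{k'}$.

We recall the following from [11, Sections 3 and 4]. There are strongly communicating classes $C_i$, with optimal average rewards $v_i$, and under every policy the process almost surely stays in one of them from some time on. The reward $v_i$ can be secured almost surely from any state of $C_i$. The function $k\mapsto\alpha_k$ is a left-continuous step function, and each $\alpha_k$ is attained by a pure stationary policy.

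**Corollary 2** *In every finite MDP and for every $k$, the limit*

$$\Psi_k(y):=\lim_{N\to\infty}\alpha_N(s,kN+y\sqrt N)$$

*exists and is continuous for $y\ne0$. Moreover $\Psi_k(-\infty)=\alpha_k$ and $\Psi_k(+\infty)=\alpha_{k+}$.*

*Proof*: Existence and continuity come from Theorem 1.

Under a pure policy attaining $\alpha_k$, the chain enters a recurrent class of mean reward at least $k$ with probability $\alpha_k$. The fluctuations of $R_N$ in such a class are $O(\sqrt N)$ in probability. Hence $\Psi_k(-\infty)\ge\alpha_k$.

Call a stage exceptional unless its state lies in some $C_i$ and its action keeps the process in $C_i$ with probability one. Under each pure stationary policy the expected number of exceptional stages is finite. A nonnegative expected total reward in a finite MDP is maximized by such a policy, so this number is bounded over all policies.

The optimality equations of the classes give a function $h$ such that, at a non-exceptional stage in $C_i$, the reward is at most $v_i+h(s)-\sum_tp_{sat}h(t)$. Under any policy, a class with $v_i>k$ is visited with probability at most $\alpha_{k+}$, since the controller could stay there on arrival.

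If no such class is visited, $R_N-kN$ is bounded above by a martingale with bounded increments, plus a constant times one more than the number of exceptional stages. The inequalities of Chebyshev and Markov give $\Psi_k(+\infty)\le\alpha_{k+}$.

Applying these two bounds at targets slightly below and slightly above $k$ gives the reverse inequalities. □

**Corollary 3** *Add to each reward of a finite stochastic game a term $\pm\sigma$, where $\sigma>0$ and the sign is an independent fair coin recorded in the state. In the resulting game, $\alpha_N(s,kN+y\sqrt N)$ converges for all $k$ and all $y$, including $y=0$.*

*Proof*: Starting with the second coin, reverse the signs up to the first time that their sum equals a given integer $j\geq1$. This map is a measure-preserving bijection, and both it and its inverse are nonanticipating. It therefore gives a bijection of each player's policies.

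If that time is at most $N$, the map lowers $R_N$ by exactly $2\sigma j$. The probability of the contrary event is $O(j/\sqrt N)$. Hence $u_N(s,x+2\sigma j)-u_N(s,x)=O(j/\sqrt N)$, and the limit at the exponent $1/2$ is continuous everywhere. □

We turn to Problem 3. Theorem 1 allows only rational exponents, and we now show that there is no further restriction. The matrices used are variants of the small-probability constructions familiar from recursive games [10].

**Theorem 2** *For every rational $\beta\in(0,1)$ there is a finite stochastic game, with deterministic transitions and rewards in $\{-1,0,1\}$, and a state $s$, such that $\lim_N\alpha_N(s,-yN^\beta)$ is a nonconstant function of $y>0$.*

*Proof*: In an $m\times m$ matrix with $m\ge2$, call the entries $(i,i)$ with $i<m$ *up*, and the entries $(i,i+1)$, taken modulo $m$, *down*. For $0<b\le a$, let $-g_m(a,b)$ be the value of the matrix with $a$ in the up entries, $-b$ in the down entries and 0 elsewhere. Then

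$$2^{-m-1}\,b\,(b/a)^{m-1}\le g_m(a,b)\le b\,(b/a)^{m-1}.\tag{4.13}$$

For the upper bound, give row $m$ weight 1 and row $i<m$ weight $(b/a)^i$. For the lower bound, give column $j$ weight $(b/2a)^{m-j}$.

Write $\beta=\nu/(\nu+m-1)$ with integers $\nu\ge1$ and $m\ge2$. The game has states $0,1,\ldots,\nu$.

- State 1 is absorbing, with reward 1.
- State $i\ge2$ has an $i\times i$ matrix and reward 1. Up entries lead to $i-1$, down entries lead to 0, and the others stay at $i$.
- State 0 has an $m\times m$ matrix. Up entries pay 0 and lead to $\nu$. Down entries pay $-1$ and stay at 0. The others pay 0 and stay at 0.

Take $k=0$ and $w_n:=1-u_n$. By (3.1), $w_n=\mathcal Tw_{n-1}$ for a monotone operator $\mathcal T$ that commutes with increasing affine maps.

Let $\theta:=N^{-\beta}$ and $\delta_i:=C_i\theta^{1-1/i}$, with positive constants $C_i$ and $C_1=1$. Put $h_0:=1$, $h_i:=1-\delta_i$ and $W(i,x):=h_ie^{-\theta x}$. Then $\mathcal TW(1,x)=0$, and for large $N$

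$$\mathcal TW(0,x)=\lambda e^{-\theta x},\qquad \lambda:=1+g_m(\delta_\nu,e^\theta-1),$$

$$\mathcal TW(i,x)=e^{-\theta x-\theta}\big(h_i+g_i(\delta_{i-1}-\delta_i,\delta_i)\big),\qquad i\ge2 .$$

By (4.13), $\lambda-1$ is of exact order $\theta^{1+(m-1)/\nu}=1/N$. Thus $\lambda^N$ stays in a compact subset of $(1,\infty)$. Also, $g_i(\delta_{i-1}-\delta_i,\delta_i)$ equals $\theta\,C_i^i/C_{i-1}^{i-1}$ up to factors depending only on $i$.

First choose $C_2,\ldots,C_\nu$ successively so small that each of these terms is at most $\theta/2$. Then $\mathcal TW\le\lambda W$ for large $N$. We claim that $w_n\le2\lambda^nW$ for $x\ge0$. The left side vanishes at $n=0$ and in state 1. In the other states the right side is at least 1 for $x<1$. For $x\ge1$ the claim follows by induction. Hence

$$w_N(0,yN^\beta)\le Ce^{-y},\qquad y>0.\tag{4.14}$$

Next choose the $C_i$ successively so large that each of these terms is at least $3\theta$. Then $\mathcal TW\ge\lambda W$ for large $N$.

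For $i\ne1$ and $x\le-2$ we have $w_n(i,x)\ge1/\nu$. Indeed, a uniformly chosen column in a state $i\ge2$ leads to state 0 with probability $1/i$, and the last column in state 0 keeps the process there with nonpositive rewards. It follows by induction that

$$2\nu\lambda^N\,w_n\ge\lambda^nW-1\qquad(x\ge-3,\ n\le N),$$

the cases $n=0$, $i=1$ and $x\le-2$ being immediate. So there are constants $c,c'>0$ with

$$w_N(0,yN^\beta)\ge c'\,(e^{c-y}-1),\qquad 0<y<c.\tag{4.15}$$

The limit exists for $y>0$ by Corollary 1, and it is nonconstant by (4.14) and (4.15). □

**Remark 2** Theorems 1 and 2 classify the polynomial scales on which target and percentile can be traded against each other in a finite stochastic game: they are exactly the powers $N^\beta$ with $\beta$ rational and $0<\beta\le1$. We have not given a general formula for the laws $F_i$. Nor have we treated windows narrower than every power of $N$, where Remark 1 shows that limits can fail to exist.
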